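\documentclass[11pt]{amsart}
\usepackage{fullpage,mathtools,amssymb}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Solve}{\textnormal{\textsc{Solve}}}
\newcommand{\Halve}{\textnormal{\textsc{Halve}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title[The fourth root of the condition number]{Nearly optimal deterministic methods for strongly convex parameter identification problems: the fourth root of the condition number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines, up to logarithms of the condition number, how many evaluations of a differential equation a deterministic method needs to identify a large number of parameters by regularized least squares. The right-hand side is bounded and has a bounded Lipschitz Jacobian, and the objective function is strongly convex with condition number $\kappa$. A gradient of accuracy $\eps$ then costs $O(1/\eps)$ evaluations, and accelerated methods use about $\kappa^{1/2}$ of these gradients. For large $\kappa$ and $\eps\lesssim1/\kappa$, we prove that every deterministic method needs $\Omega(\kappa^{1/4}/\eps)$ evaluations to reach a gradient of norm $\eps$, and that methods which never coarsen their time grid need $\Omega(\kappa^{1/2}/\eps)$. We then construct a recursive method that attains the first bound up to a power of $\log\kappa$. More generally, if a gradient of accuracy $\delta$ has price $\delta^{-\gamma}$ with $0<\gamma<2$, the optimal deterministic price in the same regime is $\kappa^{1/2-\gamma/4}\eps^{-\gamma}$, up to a power of $\log\kappa$.
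\end{abstract}
\keywords{Parameter estimation, adjoint method, lower complexity bounds, inexact gradients, acceleration}
\maketitle

\section{Introduction}

The coefficients of a dynamical model are usually recovered from measurements by minimizing a least squares misfit, whose gradient is obtained from one forward and one adjoint solve. Riahi and Al Qattan \cite{RQ} study this procedure for right-hand sides with a Lipschitz Jacobian. When the Hessian of the objective function has its eigenvalues in $[\lambda_{\min},\lambda_{\max}]$, they report for nonlinear conjugate gradient methods a linear rate governed by $\kappa=\lambda_{\max}/\lambda_{\min}$ \cite[Theorem 5]{RQ}. Such a rate counts iterations and takes both solves to be exact. To ask how far it can be improved by any method, one has to count evaluations of the model, since a method may solve the equations as coarsely as it likes.

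The two parts of this cost are well understood separately. With exact gradients, the optimal number of iterations in high dimension is of order $\kappa^{1/2}$ per digit \cite{NY,Nes}. The cost of a single initial value problem is also known \cite{Kac,Hei}. With a Lipschitz Jacobian, a gradient of accuracy $\eps$ takes $O(1/\eps)$ evaluations. The usual way to combine the two is to refine the discretization as the iteration proceeds \cite{Pol}. Accelerated methods with inexact gradients \cite{dA,DGN} then lead to the product $\kappa^{1/2}/\eps$; see \cite{VG} for the choice of tolerances within a given method. For finite sums the analogous product, the number of terms times $\kappa^{1/2}$, cannot be improved by deterministic methods \cite{WS}, and a similar result holds without convexity \cite{EKZ}. Paing and Jacot \cite{PJ} recently studied convex minimization when a gradient of accuracy $\delta$ has price $\delta^{-\gamma}$. Their lower bound in the strongly convex case is of the order of the price of one gradient at the final accuracy. To our knowledge, the gap between one accurate gradient and $\kappa^{1/2}$ of them has remained open for our problem.

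This work shows that the answer for deterministic methods is $\kappa^{1/4}$. We use the normalized class of Section~\ref{sec:set}, with $\kappa$ large and $\kappa\eps$ below a small constant, and allow the number of parameters to grow polynomially in $\kappa$ and $1/\eps$. Every deterministic method then needs $\Omega(\kappa^{1/4}/\eps)$ evaluations to reach a gradient of norm $\eps$. Methods on a fixed time grid or on nested refinements, including the conjugate gradient methods of \cite{RQ} when so implemented, need $\Omega(\kappa^{1/2}/\eps)$. The smaller bound is nevertheless attained, up to a power of $\log\kappa$, by a method that keeps returning to coarse grids. That method uses nothing about the differential equation except the price of a gradient, and it is nearly optimal among deterministic methods for each price $\delta^{-\gamma}$ with $0<\gamma<2$.

Section~\ref{sec:set} describes the problem and the measure of cost. In Section~\ref{sec:lip} we estimate the cost of a gradient and construct a family of hard models with Lipschitz Jacobian. Section~\ref{sec:conv} proves the lower and upper bounds. Section~\ref{sec:ill} treats other prices and merely convex objective functions, and Section~\ref{sec:conc} concludes. We write $\|\cdot\|$ for the Euclidean norm and its operator norms. The letter $C$ denotes absolute constants, which may also depend on $\gamma$ where $\gamma$ occurs.

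\section{General settings}\label{sec:set}

The state $y(t,u)\in\R^n$ depends on a constant parameter $u\in\R^m$ through
\[
\dot y=F(t,y,u)\quad\text{for }t\in[0,1],\qquad y(0)=0 .
\]
With $DF$ the Jacobian in all the variables $(t,y,u)$, we assume
\begin{equation}\label{eq:F}
\|F\|\le1,\qquad \|DF\|\le1,\qquad DF\text{ is $1$-Lipschitz}.
\end{equation}
Given $\alpha\ge0$ and data $y^d$ with $\|y^d\|_{L^2}\le1$, the objective function is
\[
J(u)=\frac\alpha2\|u\|^2+\frac12\int_0^1\|y(t,u)-y^d(t)\|^2\,dt .
\]
Its gradient $g$ is given by the adjoint state $p$:
\begin{equation}\label{eq:adj}
-\dot p=F_y^Tp+y-y^d,\quad p(1)=0,\qquad g(u)=\alpha u+\int_0^1F_u^Tp\,dt .
\end{equation}
For $\kappa\ge2$, let $\cP(\kappa)$ be the class of these problems for which $J$ is $\kappa^{-1}$-strongly convex, $g$ is $1$-Lipschitz, and the minimizer satisfies $\|u^\star\|\le1$.

A \emph{method} is a deterministic algorithm that knows $n,m,\alpha,y^d,\kappa,\eps$ and learns about $F$ by \emph{calls}. A call returns $F$ and $DF$ at one point $(t,y,u)$, which may depend on all earlier answers. The cost is the number of calls. We consider the two goals
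\[
\textup{(G)}\quad\|g(u)\|\le\eps,\qquad\qquad\textup{(D)}\quad\|u-u^\star\|\le\kappa\eps .
\]
By strong convexity, (G) implies (D). We prove the lower bounds for (D) and the upper bound for (G), so each holds for both goals.

A method \emph{uses nested grids} if its calls fall into consecutive sweeps, where the calls of one sweep share the same $u$, and each sweep visits all times $t$ visited by earlier sweeps. This covers any first-order iteration, with any line search, whose forward and adjoint solves use a time grid that is fixed or is changed only by inserting nodes.

\section{Lipschitz analysis}\label{sec:lip}

We first record what \eqref{eq:F} gives for a single gradient.

\begin{proposition}\label{prop:price}
For every $u$ and every $\delta>0$, a vector within $\delta$ of $g(u)$ can be computed with at most $C/\delta$ calls.
\end{proposition}

\begin{proof}
By \eqref{eq:F} and Gronwall's inequality, $\|y\|\le1$, $\|\ddot y\|\le2$ and $\|p\|\le C$. Run Euler's method with $N$ equal steps. Its $N$ calls give piecewise constant approximations of $y$, and of $F_y$ and $F_u$ along the trajectory, with uniform error $C/N$. Insert them in \eqref{eq:adj}. Gronwall's inequality shows that $p$, and hence $g(u)$, changes by at most $C_1/N$ for an absolute constant $C_1$. Enlarge $C_1$ so that also $\|g(u)-\alpha u\|\le C_1$. If $\delta\ge C_1$, return $\alpha u$ without any call. Otherwise take $N=\lceil C_1/\delta\rceil\le2C_1/\delta$.
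\end{proof}

We now build the hard models. The starting point is Nesterov's chain \cite{Nes}, with links that vanish near zero as in \cite{WS}. We cap the slope of each link. This allows the link to be cancelled, at the times that a method inspects, by a small nonconvex term that almost disappears from $J$. The following variant of the fooling functions of quadrature theory provides the dependence on time.

\begin{lemma}\label{lem:profile}
There is an absolute constant $C_*$ such that, for every $\ell>0$ and every set $S\subset[0,1]$ of at most $1/(18\ell)$ points, some smooth function $a$ equals $1$ near $S$ and satisfies
\begin{equation}\label{eq:profile}
|a|\le1,\qquad|a'|\le C_*\ell^{-1},\qquad|a''|\le C_*\ell^{-2},\qquad\int_0^1a(t)(1-t^2)\,dt=0 .
\end{equation}
\end{lemma}

\begin{proof}
Convolve the indicator of the $2\ell$-neighborhood of $S$ with a fixed smooth probability density, rescaled to have support in $[-\ell,\ell]$. The result $b$ takes values in $[0,1]$, equals $1$ near $S$, and has support of measure at most $1/3$. Hence $\bar b=\frac32\int_0^1b(t)(1-t^2)\,dt\le\frac12$, and $a=(b-\bar b)/(1-\bar b)$ has the stated properties.
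\end{proof}

Fix three smooth functions on $\R$:
\begin{itemize}
\item $\psi$ is even and convex, $\psi=0$ on $[-3,3]$, and $\psi'=2$ on $[4,\infty)$;
\item $0\le\chi\le1$, $\chi=1$ on $(-\infty,\frac12]$, and $\chi=0$ on $[1,\infty)$;
\item $\Gamma(s)=\frac12+s$ for $|s|\le\frac14$, $0\le\Gamma'\le1$, and $\Gamma'(s)=0$ for $|s|\ge\frac12$, so that $0\le\Gamma\le1$.
\end{itemize}
Two small absolute constants will be chosen in $(0,1)$: first $c$, then $\tau_0\le1/18$. Let $\kappa\ge\kappa_0:=1024/c$ and $\tau:=\kappa\eps\le\tau_0$, and set
\[
\mu=\frac1\kappa,\qquad T=\Big\lfloor\frac{\sqrt{c\kappa}}{16}\Big\rfloor,\qquad h_0=\frac{\tau}{T^2},\qquad h_1=\dots=h_T=h=\frac{\tau}{T^{3/2}} .
\]
Then $T\ge2$ and
\begin{equation}\label{eq:T}
256\,T^2\le c\kappa\le1024\,T^2 .
\end{equation}
A model of our family is specified by orthonormal vectors $\theta_0,\dots,\theta_T\in\R^m$ and smooth functions $a_0,\dots,a_T$, where $a_j$ satisfies \eqref{eq:profile} with $\ell=h_j$. The choice $a_j=0$ is allowed. In the coordinates
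\[
x_0=\frac{\langle\theta_0,u\rangle}{h\sqrt T},\qquad x_j=\frac{\langle\theta_j,u\rangle}{h}\quad(1\le j\le T),
\]
define the convex function
\[
\varphi(u)=ch^2\Big(-x_0+\sum_{j=1}^T\psi(x_{j-1}-x_j)\Big)
\]
and the cancelling terms
\[
E_0(u)=ch^2x_0\,\chi(T^2x_0^2),\qquad
E_j(u)=ch^2\chi(Q_j)\big(\psi(x_{j-1})-\psi(x_{j-1}-x_j)\big)\quad(1\le j\le T),
\]
where $Q_j=\sum_{l\ge j}\psi(5x_l)$. Finally take $n=1$, $y^d=0$, $\alpha=2\mu$ and
\begin{equation}\label{eq:model}
F(t,y,u)=\Gamma(\Phi(t,u)),\qquad\Phi(t,u)=\varphi(u)+\sum_{j=0}^Ta_j(t)E_j(u).
\end{equation}
In the next two proofs, $C$ is independent of $c$ and $\tau_0$.

\begin{proposition}\label{prop:reg}
If $c$ and then $\tau_0$ are small enough, every model \eqref{eq:model} satisfies \eqref{eq:F} and $\mu I\preceq\nabla^2J\preceq I$. Moreover,
\begin{equation}\label{eq:g}
g(u)=2\mu u+W(u)\nabla\varphi(u)+r(u),\qquad0\le W(u)\le\tfrac13,\qquad\|r(u)\|\le Ch^3,
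\end{equation}
and $W(u)\ge\frac18$ if $|\Phi(t,u)|\le\frac18$ for all $t$.
\end{proposition}

\begin{proof}
The linear map $u\mapsto x$ has norm $1/h$, and each coordinate enters at most two terms of $\varphi$. Hence $\|\nabla\varphi\|\le Cch\sqrt T=Cc\tau/T$ and $0\preceq\nabla^2\varphi\preceq CcI$.

Let $j\ge1$. On the support of $E_j$ we have $Q_j\le1$. This forces $|x_l|<1$ for $l\ge j$, and then $|x_{j-1}|\ge2$. So $E_1,\dots,E_T$ have disjoint supports. Since $\psi\ge0$ and $\psi''$ is bounded, $\psi'^2\le C\psi$, and therefore $\|\nabla_xQ_j\|^2\le CQ_j$. The matrix $\nabla_x^2Q_j$ is diagonal and bounded. On the support, the last factor of $E_j$ is at most $2$ in absolute value and has bounded first and second derivatives in $x$. For $j=0$ we have $E_0=ch_0^2\,s\chi(s^2)$ with $s=\langle\theta_0,u\rangle/h_0$. In all cases,
\[
\|\nabla^kE_j\|\le Cc\,h_j^{2-k}\qquad(k=0,1,2),
\]
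and each $u$ lies in at most two of the supports. With \eqref{eq:profile} this gives
\begin{equation}\label{eq:Phi}
|\Phi-\varphi|\le Cch^2,\qquad\|D\Phi\|\le Cc\tau/T,\qquad\|D^2\Phi\|\le Cc .
\end{equation}
We fix $c$ so that $\|DF\|\le\frac12$ and $\|D^2F\|\le\frac12$. This proves \eqref{eq:F}.

Fix $u$. The adjoint state is $p(t)=\int_t^1y$, and $0\le p\le(1-t^2)/2$. Put $\omega=p\,\Gamma'(\Phi)$ and $W=\int_0^1\omega\,dt\in[0,\frac13]$. By \eqref{eq:Phi}, $|y-t\Gamma(\varphi)|\le Ch^2$, and so
\[
\big|\omega(t)-\tfrac12\Gamma(\varphi)\Gamma'(\varphi)(1-t^2)\big|\le Ch^2 .
\]
The last condition in \eqref{eq:profile} shows that the numbers $\sigma_j=\int_0^1\omega a_j\,dt$ satisfy $|\sigma_j|\le Ch^2$. Thus \eqref{eq:g} holds with $r=\sum_j\sigma_j\nabla E_j$. If $|\Phi|\le\frac18$ for all $t$, then $\Gamma'(\Phi)=1$ and $y\ge3t/8$, whence $W\ge\frac18$.

Differentiating $J$ twice gives
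\[
\nabla^2J=2\mu I+\int_0^1\big(\nabla y\,\nabla y^T+pF_{uu}\big)\,dt\preceq\big(2\mu+\tfrac12\big)I\preceq I,
\]
where
\[
\int_0^1pF_{uu}\,dt=W\nabla^2\varphi+\sum_j\sigma_j\nabla^2E_j+\int_0^1p\,\Gamma''(\Phi)\,\nabla\Phi\,\nabla\Phi^T\,dt .
\]
The first term on the right is positive semidefinite. The other two have total norm at most $C\tau^2/T^2\le C\tau^2\mu/c$, by \eqref{eq:Phi} and \eqref{eq:T}. For small $\tau_0$ this is at most $\mu$, so $\nabla^2J\succeq\mu I$.
\end{proof}

Next we show that the minimizer is spread along the whole chain.

\begin{proposition}\label{prop:far}
If $\tau_0$ is small enough, every model \eqref{eq:model} belongs to $\cP(\kappa)$, and \textup{(D)} fails for every $u$ orthogonal to at least $T/2$ of the vectors $\theta_1,\dots,\theta_T$.
\end{proposition}

\begin{proof}
Let $W=W(u^\star)$, and let $u^\circ$ minimize $\mu\|u\|^2+W\varphi(u)$. This function is $2\mu$-strongly convex, and its gradient at $u^\star$ is $-r(u^\star)$. Hence, for small $\tau_0$,
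\[
\|u^\star-u^\circ\|\le C\kappa h^3\le C\tau^3/c\le\tau .
\]
The point $u^\circ$ lies in the span of the $\theta_j$. Let $x_j$ be its coordinates, and put $q_0=1$, $q_{T+1}=0$ and $q_j=\psi'(x_{j-1}-x_j)$ for $1\le j\le T$. With the weights $m_0=T$ and $m_1=\dots=m_T=1$, the optimality conditions are
\begin{equation}\label{eq:opt}
2\mu\,m_jx_j=cW(q_j-q_{j+1}),\qquad0\le j\le T .
\end{equation}

We claim that $0\le q_j\le1$. If $W=0$, all $x_j$ vanish and the claim is clear. Let $W>0$, and suppose that $\max q>1$ is first attained at $j$. Then $1\le j\le T$, and \eqref{eq:opt} gives $x_{j-1}<0\le x_j$. This implies $q_j\le0$, a contradiction. Likewise, a negative minimum first attained at $j$ would give $x_{j-1}>0\ge x_j$, and so $q_j\ge0$.

The claim implies $|x_{j-1}-x_j|\le4$. Summing \eqref{eq:opt} shows that the weighted mean of the $x_j$ is $c\kappa W/(4T)$. Therefore
\begin{equation}\label{eq:mean}
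\Big|x_j-\frac{c\kappa W}{4T}\Big|\le4T,\qquad0\le j\le T .
\end{equation}
By \eqref{eq:T} and $W\le\frac13$ we get $|x_j|\le90T$, so $\|u^\star\|\le90Th\sqrt{2T}+\tau\le129\tau\le1$. Thus the model is in $\cP(\kappa)$.

Since $\Phi(t,0)=0$, \eqref{eq:Phi} now gives $|\Phi(t,u^\star)|\le C\tau\le\frac18$. Hence $W\ge\frac18$, and \eqref{eq:mean} and \eqref{eq:T} yield $x_j\ge4T$ for all $j$. For $u$ as in the statement,
\[
\|u-u^\star\|\ge4Th\sqrt{T/2}-\tau=(2\sqrt2-1)\tau>\kappa\eps .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:hide}
Let $0\le j\le T$, and let $u$ be orthogonal to $\theta_j,\dots,\theta_T$. Near $(t,u)$, the function $F$ is determined by the pairs $(\theta_l,a_l)$ with $l\le j$. If also $a_j=1$ near $t$, it is determined by those with $l<j$.
\end{lemma}

\begin{proof}
Near $u$, the coordinates $x_j,\dots,x_T$ are small. So they drop out of every $Q_i$, and $\psi(x_{l-1}-x_l)$ and $E_l$ vanish for $l>j$. The cutoff in $E_j$ equals $1$. The vector $\theta_j$ therefore enters only through the term of index $j$ in $\varphi$ and through $a_jE_j$. When $a_j=1$, these two terms add up to $ch^2\psi(x_{j-1})$ if $j\ge1$, and to $0$ if $j=0$.
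\end{proof}

\section{Convergence analysis}\label{sec:conv}

We first prove the lower bounds, and then give a method that nearly attains the smaller one.

\subsection{Lower bounds for general methods and for nested grids}

We use a resisting oracle \cite{NY}, organized in rounds as in \cite{WS,EKZ}.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,\tau_0,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$ and $0<\eps\le\tau_0/\kappa$. For some $m=O(\kappa^{1/2}/\eps)$, every deterministic method that achieves \textup{(D)} on all problems of $\cP(\kappa)$ with one state and $m$ parameters makes, on one of them,
\begin{itemize}
\item[(i)] at least $c_0\,\kappa^{1/4}/\eps$ calls;
\item[(ii)] at least $c_0\,\kappa^{1/2}/\eps$ calls, if it uses nested grids.
\end{itemize}
This remains true for $C^\infty$ models in the class when a call returns all derivatives of $F$.
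\end{theorem}

\begin{proof}
Let $L=\lfloor T/2\rfloor$, $N=\lfloor1/(18h)\rfloor$, $N_0=\lfloor1/(18h_0)\rfloor\ge N$ and $m=LN_0+T+2$. Up to absolute factors,
\[
LN\asymp\frac{T^{5/2}}{\tau}\asymp\frac{\kappa^{1/4}}\eps,\qquad LN_0\asymp\frac{T^3}{\tau}\asymp\frac{\kappa^{1/2}}\eps .
\]
We choose a model \eqref{eq:model} while the method runs. To \emph{fix} $\theta_j$ means to choose a unit vector orthogonal to the earlier $\theta_l$ and to all parameters that the method has submitted so far, including its output if it has stopped. We shall follow at most $LN_0$ calls, so the dimension allows this.

(i) Divide the first $LN$ calls into rounds $0,\dots,L-1$ of $N$ calls each. At the start of round $j$, the pairs $(\theta_l,a_l)$ with $l<j$ are known. Answer each call of the round with the function that they determine in the second part of Lemma~\ref{lem:hide}. When the round ends, or the method stops within it, fix $\theta_j$ and use Lemma~\ref{lem:profile} to choose $a_j$ equal to $1$ near the times of the round. At the end, fix the remaining $\theta_l$ and set the remaining $a_l$ to zero.

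By Lemma~\ref{lem:hide}, all answers are correct for the resulting model, so the method behaves on it as it did in the simulation. If it stops after fewer than $LN$ calls, its output is orthogonal to $\theta_L,\dots,\theta_T$. Proposition~\ref{prop:far} shows that (D) then fails.

(ii) Set $a_1=\dots=a_T=0$. As long as at most $N_0$ distinct times have been used, answer as if $F\equiv\frac12$. When a further time is submitted, fix $\theta_0$ and choose $a_0$ equal to $1$ near the first $N_0$ times. After that, fix the next $\theta_j$ whenever the submitted parameter differs from that of the preceding call. Once $\theta_0$ is fixed, the first part of Lemma~\ref{lem:hide} determines every answer.

Continue until the method stops, or has made $LN_0$ calls, or $\theta_L$ is fixed. Then fix the remaining vectors and, if $a_0$ is still undefined, choose it equal to $1$ near all times used. Again all answers are correct. In the first case (D) fails as in (i). In the second there is nothing to prove. In the third, the method has begun $L$ sweeps after visiting more than $N_0$ distinct times, and each of these sweeps contains more than $N_0$ calls.
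\end{proof}

For the goal (D), part (ii) is sharp. Indeed, consider a convex function with $1$-Lipschitz gradient on a ball of radius $R$. By \cite{dA}, $k$ steps of Nesterov's method with gradient errors at most $\delta$ leave an error $O(R^2/k^2+\delta R)$ in the function value. So $O(\kappa^{1/2})$ gradients of accuracy proportional to $R/\kappa$ halve a bound $R$ on the distance to $u^\star$. Restarting on dyadic grids gives $O(\kappa^{1/2}/\eps)$ calls.

\subsection{Rate of convergence for a recursive method}

For $\mu>0$, let $\cS_\mu$ be the class of functions $f$ on $\R^m$ such that $f-\frac\mu2\|\cdot\|^2$ is convex with $1$-Lipschitz gradient. Write $u_f$ for the minimizer of $f$. Fix $\gamma\in(0,2)$. We assume that, for any $u$ and $\delta>0$, a vector $\tilde g(u,\delta)$ with
\[
\|\tilde g(u,\delta)-\nabla f(u)\|\le\delta
\]
can be requested at the \emph{price} $\delta^{-\gamma}$. The errors are otherwise arbitrary. Adding a known term $\frac\lambda2\|\cdot-w\|^2$ maps $\cS_\mu$ to $\cS_{\mu+\lambda}$ and does not change the price.

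The method combines two known devices. Algorithm~\ref{alg:solve} turns small distances into small gradients by the recursive regularization of Allen-Zhu \cite{AZ}. Algorithm~\ref{alg:halve} is a form of the accelerated proximal extragradient iteration of Monteiro and Svaiter \cite{MS}; see \cite{LMH,CJJS} for related uses of inexact proximal steps. The alternation of fine and coarse solves recalls multigrid optimization \cite{Nash}, but no coarse Hessian has to approximate a fine one.

The gain comes from using two different tolerances. In $K$ proximal steps, the $K$ gradients that drive the momentum have accuracy $\delta$, while the proximal problems are solved only to the accuracy $\sqrt K\delta$. Those problems are better conditioned, and we solve them by the same method.

Put $\nu=\frac12-\frac\gamma4$, and choose $\zeta\in(0,\frac12]$ so that
\[
\varrho:=(1-\zeta)^{-\gamma}2^{-\nu}<1 .
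\]
For $\gamma=1$ we have $\nu=\frac14$ and may take $\zeta=\frac18$.

\begin{algorithm}[htbp]
\DontPrintSemicolon
\KwIn{$f\in\cS_\mu$, a point $u$ with $\|u-u_f\|\le R$, a tolerance $\eps$}
\KwOut{a point $v$ with $\|\nabla f(v)\|\le\eps$}
\While{$\mu R>\zeta\eps$}{
$u\gets\Halve(f,\mu,u,R)$,\quad $R\gets R/2$\;}
\lIf{$\mu\ge1$}{\Return{$u$}}
\Return{$\Solve\big(f+\frac\mu2\|\cdot-u\|^2,\ 2\mu,\ u,\ R,\ (1-\zeta)\eps\big)$}\;
\caption{$\Solve(f,\mu,u,R,\eps)$}\label{alg:solve}
\end{algorithm}

\begin{algorithm}[htbp]
\DontPrintSemicolon
\KwIn{$f\in\cS_\mu$, a point $u$ with $\|u-u_f\|\le R$}
\KwOut{a point $v$ with $\|v-u_f\|\le R/2$}
$\delta\gets\mu R/50$\;
\lIf{$\mu\ge1$}{\Return{$u-\tilde g(u,\delta)/(\mu+\frac12)$}}
$K\gets10\lceil\mu^{-\nu}\rceil$,\quad$\lambda\gets\mu K^2/100$,\quad$\eta\gets\sqrt K\,\delta$,\quad$v_0\gets u$,\quad$z_0\gets u$\;
\For{$k=1,\dots,K$}{
$w_k\gets\big((k-1)v_{k-1}+2z_{k-1}\big)/(k+1)$\;
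$v_k\gets\Solve\big(f+\frac\lambda2\|\cdot-w_k\|^2,\ \mu+\lambda,\ w_k,\ 3R,\ \eta\big)$\;
$z_k\gets$ the projection of $z_{k-1}-\frac k{4\lambda}\tilde g(v_k,\delta)$ on the ball $\{z:\|z-u\|\le R\}$\;}
\Return{$v_K$}\;
\caption{$\Halve(f,\mu,u,R)$}\label{alg:halve}
\end{algorithm}

\begin{lemma}\label{lem:correct}
Algorithms \ref{alg:solve} and \ref{alg:halve} terminate and return points with the stated properties.
\end{lemma}

\begin{proof}
Suppose first that $\mu\ge1$. The gradient of $f-\frac12(\mu+\frac12)\|\cdot\|^2$ is $\frac12$-Lipschitz. So $u\mapsto u-\nabla f(u)/(\mu+\frac12)$ is a $\frac13$-contraction fixing $u_f$, and \Halve{} returns a point within $R/3+R/50\le R/2$ of $u_f$. After the loop in \Solve{}, $\|\nabla f(u)\|\le(\mu+1)R\le2\zeta\eps\le\eps$.

For $\mu<1$ we have $\lambda\ge\mu$, so each recursive use of \Solve{} at least doubles the modulus. By induction we may assume the lemma for all moduli at least $2\mu$. We shall use the fact that, for any $\lambda'>0$, the minimizer $\hat w$ of $f+\frac{\lambda'}2\|\cdot-w\|^2$ satisfies
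\begin{equation}\label{eq:prox}
\|\hat w-w\|^2+\|\hat w-u_f\|^2\le\|w-u_f\|^2 .
\end{equation}
This holds because $\lambda'\langle w-\hat w,\hat w-u_f\rangle=\langle\nabla f(\hat w),\hat w-u_f\rangle\ge0$.

\emph{The inner problems of \Halve{} have valid inputs.} We have $\|z_k-u_f\|\le2R$ and $K\eta/\lambda=2R/\sqrt K\le R$. Suppose that $\|v_{k-1}-u_f\|\le2R+(k-1)\eta/\lambda$, as is true for $k=1$. The same bound holds for $w_k$, so $\|\hat w_k-w_k\|\le3R$ by \eqref{eq:prox}. The input is thus valid, and $g_k=\nabla f(v_k)$ satisfies
\begin{equation}\label{eq:res}
\|g_k+\lambda(v_k-w_k)\|\le\eta .
\end{equation}
Strong convexity gives $\|v_k-\hat w_k\|\le\eta/\lambda$. By \eqref{eq:prox}, $\|v_k-u_f\|\le2R+k\eta/\lambda$, which continues the induction on $k$.

\emph{The output of \Halve{}.} Put $s_k=k/(4\lambda)$ and $S_k=\sum_{i\le k}s_i=k(k+1)/(8\lambda)$. Then
\[
S_kw_k=S_{k-1}v_{k-1}+s_kz_{k-1},\qquad s_k^2\le S_k/(2\lambda).
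\]
With $\Delta_k=f(v_k)-f(u_f)$, convexity gives
\begin{align*}
S_k\Delta_k-S_{k-1}\Delta_{k-1}
&\le S_{k-1}\langle g_k,v_k-v_{k-1}\rangle+s_k\langle g_k,v_k-u_f\rangle\\
&=S_k\langle g_k,v_k-w_k\rangle+s_k\langle g_k,z_{k-1}-u_f\rangle .
\end{align*}
By \eqref{eq:res},
\[
\langle g_k,v_k-w_k\rangle\le\frac{\eta\|g_k\|-\|g_k\|^2}{\lambda}\le\frac{\eta^2-\|g_k\|^2}{2\lambda}.
\]
The projection does not increase the distance to $u_f$, and $\frac12\|\tilde g(v_k,\delta)\|^2\le\|g_k\|^2+\delta^2$. Therefore
\[
s_k\langle g_k,z_{k-1}-u_f\rangle\le\tfrac12\|z_{k-1}-u_f\|^2-\tfrac12\|z_k-u_f\|^2+s_k^2\big(\|g_k\|^2+\delta^2\big)+2s_k\delta R .
\]
The total coefficient of $\|g_k\|^2$ is $s_k^2-S_k/(2\lambda)\le0$. Summing over $k$ and dividing by $S_K$, we obtain
\begin{equation}\label{eq:three}
\Delta_K\le\frac{4\lambda R^2}{K^2}+2\delta R+\frac{K(\eta^2+\delta^2)}{2\lambda}.
\end{equation}
Each of the three terms is at most $\mu R^2/25$. Hence $\|v_K-u_f\|^2\le2\Delta_K/\mu\le6R^2/25<R^2/4$.

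\emph{The output of \Solve{}.} After the loop, $\mu\|u-u_f\|\le\mu R\le\zeta\eps$. By \eqref{eq:prox}, the input of the last line is valid. So its output $v$ satisfies $\|\nabla f(v)+\mu(v-u)\|\le(1-\zeta)\eps$. Since $\langle\nabla f(v),v-u_f\rangle\ge0$,
\[
\|\nabla f(v)\|\le\|\nabla f(v)+\mu(v-u_f)\|\le(1-\zeta)\eps+\mu\|u-u_f\|\le\eps .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
Let $0<\gamma<2$. There are $C$ and $d$, depending only on $\gamma$, such that for all $\kappa\ge2$, $\eps>0$ and $f\in\cS_{1/\kappa}$, Algorithm~\ref{alg:solve} with any valid input finds a point with $\|\nabla f\|\le\eps$ at a total price of at most
\[
C\,(\log\kappa)^d\,\kappa^{\frac12-\frac\gamma4}\,\eps^{-\gamma}.
\]
\end{theorem}

\begin{proof}
Let $G(\mu)$ be the supremum, over all valid inputs with modulus $\mu$, of $\eps^\gamma$ times the price of \Solve{}. For $\mu<1$, the price of \Halve{} is at most
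\[
K\delta^{-\gamma}+K\eta^{-\gamma}G(\mu+\lambda)\le C(\mu R)^{-\gamma}\big(K+K^{1-\gamma/2}G(\mu+\lambda)\big).
\]
For $\mu\ge1$ it is $C(\mu R)^{-\gamma}$. In the loop of \Solve{}, the numbers $(\mu R)^{-\gamma}$ form a geometric sequence with sum at most $C\eps^{-\gamma}$. Thus $G(\mu)\le C$ for $\mu\ge1$, and
\begin{equation}\label{eq:rec}
G(\mu)\le CK+CK^{1-\gamma/2}G(\mu+\lambda)+(1-\zeta)^{-\gamma}G(2\mu)\qquad(\mu<1).
\end{equation}
Define the nondecreasing function
\[
B(s)=\sup\big\{\min(\mu,2)^\nu G(\mu):\ \mu\ge e^{-s}\big\},\qquad s\ge0 .
\]
It is finite by \eqref{eq:rec}, because $K$ and the depth of the recursion are bounded for $\mu\ge e^{-s}$.

Let $e^{-s}\le\mu<1$. Then $K\le20\mu^{-\nu}$ and $\lambda\ge\mu^{1-2\nu}=\mu^{\gamma/2}$. Consequently,
\[
K^{1-\gamma/2}G(\mu+\lambda)\le20\,\mu^{-\nu(1-\gamma/2)}\mu^{-\nu\gamma/2}B(\gamma s/2)=20\,\mu^{-\nu}B(\gamma s/2).
\]
Also $G(2\mu)\le(2\mu)^{-\nu}B(s)$. Multiply \eqref{eq:rec} by $\mu^\nu$ and take the supremum, including the bounded contribution of $\mu\ge1$. This gives
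\[
B(s)\le C+CB(\gamma s/2)+\varrho B(s).
\]
As $\varrho<1$, it follows that $1+B(s)\le C\big(1+B(\gamma s/2)\big)$. After $O(\log(2+s))$ applications of this inequality, the argument of $B$ is at most $1$. Hence $B(s)\le C(1+s)^d$ for some $d$. Taking $s=\log\kappa$ proves the bound.
\end{proof}

\begin{corollary}\label{cor:ode}
There are absolute constants $C,d$ and a deterministic method that achieves \textup{(G)} on $\cP(\kappa)$ with at most $C(\log\kappa)^d\kappa^{1/4}/\eps$ calls, for all $n$, $m$, $\kappa\ge2$ and $\eps>0$.
\end{corollary}

\begin{proof}
We have $J\in\cS_{1/\kappa}$ and $\|u^\star\|\le1$. Run $\Solve(J,1/\kappa,0,1,\eps)$ with $\gamma=1$, and compute the gradients by Proposition~\ref{prop:price}.
\end{proof}

\section{Two illustrations}\label{sec:ill}

\subsection{Gradients with a general price}

The models of Section~\ref{sec:lip} show that the exponent in Theorem~\ref{thm:upper} is optimal for each $\gamma$.

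\begin{theorem}\label{thm:price}
Let $0<\gamma<2$, $\kappa\ge\kappa_0$ and $0<\eps\le\tau_0/\kappa$, and let $m$ be large enough. Suppose that a deterministic algorithm has access to $f$ only through $\tilde g$, and returns a point within $\kappa\eps$ of $u_f$ for every $f\in\cS_{1/\kappa}$ with $\|u_f\|\le1$ and all admissible errors. Then its worst-case price is at least $c_\gamma\,\kappa^{1/2-\gamma/4}\eps^{-\gamma}$, where $c_\gamma>0$ depends only on $\gamma$.
\end{theorem}

\begin{proof}
Take $f=J$ for a model \eqref{eq:model} with all $a_j=0$. In \eqref{eq:g} we then have $r=0$ and $W=\Gamma(\varphi)\Gamma'(\varphi)/3$. Requests with $\delta\ge1$ can be answered by $2\mu u$ for every such model, and we disregard them. Each other request has price greater than $1$. So, with $L=\lfloor T/2\rfloor$, we need to follow at most $Lh^{-\gamma}+1$ of them, and any $m\ge Lh^{-\gamma}+T+3$ leaves room to fix vectors as in Theorem~\ref{thm:lower}.

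Fix $\theta_0$ at the start. Consider a request $(u,\delta)$, and let $\theta_j$ be the first vector not yet fixed. All of $\theta_j,\dots,\theta_T$ will be orthogonal to $u$. So $g(u)$ is the sum of a vector determined by $u,\theta_0,\dots,\theta_{j-1}$ and the vector $-cWh\,\psi'(x_{j-1})\theta_j$, which has norm at most $h$. If $\delta\ge h$, answer with the first vector. Otherwise fix $\theta_j$ and answer exactly.

If the algorithm stops before $\theta_L$ is fixed, Proposition~\ref{prop:far} shows that it fails. So it pays at least
\[
Lh^{-\gamma}\asymp T^{1+3\gamma/2}(\kappa\eps)^{-\gamma}\asymp\kappa^{1/2-\gamma/4}\eps^{-\gamma}.\qedhere
\]
\end{proof}

\subsection{Convex objective functions}

Without strong convexity, an accelerated method reaches an error $\eps$ in the value of $J$ with $O(\eps^{-1/2})$ gradients of accuracy proportional to $\eps$. This amounts to $O(\eps^{-3/2})$ calls. The optimal exponent is smaller.

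\begin{corollary}
Consider the problems of Section~\ref{sec:set}, in all dimensions, for which $J$ is convex, $g$ is $1$-Lipschitz, and some minimizer lies in the unit ball. For small $\eps$, the optimal worst-case number of calls with which a deterministic method achieves $J(u)-\min J\le\eps$ lies between $C^{-1}\eps^{-5/4}$ and $C\eps^{-5/4}(\log(1/\eps))^d$.
\end{corollary}

\begin{proof}
The function $f=J+\frac\eps2\|\cdot\|^2$ belongs to $\cS_\eps$ and has its minimizer in the unit ball. If $\|\nabla f(u)\|\le\eps$, then $J(u)\le\min f+\eps/2\le\min J+\eps$. The upper bound follows from Theorem~\ref{thm:upper} and Proposition~\ref{prop:price}. For the lower bound, take $\kappa=\tau_0^2/(2\eps)$. On $\cP(\kappa)$, an error of at most $\eps$ in $J$ implies $\|u-u^\star\|\le\tau_0$. By Theorem~\ref{thm:lower}(i) with tolerance $\tau_0/\kappa$, this needs at least $c_0\kappa^{5/4}/\tau_0$ calls.
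\end{proof}

\section{Summary and conclusion}\label{sec:conc}

We studied strongly convex identification problems with a Lipschitz Jacobian and many parameters. For large $\kappa$ and $\eps\le\tau_0/\kappa$, their deterministic cost lies between $c_0\kappa^{1/4}/\eps$ and $C(\log\kappa)^d\kappa^{1/4}/\eps$ evaluations of the model. On nested grids, no choice of conjugate gradient formula or line search brings the cost below the order $\kappa^{1/2}/\eps$. A nearly optimal method therefore cannot keep sweeping the finest grid it has used.

These are worst-case results on the number of evaluations. We have not optimized $C$ and $d$ or tested the method numerically, and we do not know whether a logarithmic factor is necessary. The lower bounds use data that the model does not fit exactly. They do not cover randomized methods, a fixed number of parameters, or models with uniform bounds on derivatives beyond the second.

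\end{document}
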